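\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Resolution limits for scale-by-scale lead-lag analysis\\ beyond the Nyquist frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi and Koike model lead-lag effects by giving each dyadic frequency band its own correlation and lag. They discard the bands above the Nyquist frequency as not identifiable. We show that the lags of these bands can be estimated, and we determine in two regimes how far below the sampling interval $\tau=2^{-J-1}$ one can go. Suppose that the correlation of interest is bounded away from zero, and that the volatilities are bounded, bounded away from zero and H\"older of order greater than $1/2$. If the lags of different bands are at least $\tau^{1/3}$ apart, the lag of the $k$-th octave above the Nyquist frequency has a uniformly consistent estimator if and only if $J-10k\to\infty$. The resolution limit is thus the time scale $\tau^{11/10}$, and before it is reached the minimax rate is $4^k\tau^{3/2}$. If instead all lags are $O(\tau)$, the number of octaves that can be estimated with error $o(\tau)$ is only of order $\log J$, and the minimax error is $\tau^{1+(1-\alpha)_+/2+o(1)}$ when $k/\log_2J\to\alpha$.
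\vspace{3mm}

\noindent\textit{Keywords}: Aliasing; High-frequency data; Lead-lag effect; Minimax lower bound; Super-resolution.
\end{abstract}

\section{Introduction}

The delay with which one price follows another may depend on the time scale at which the two are compared. Hayashi and Koike \cite{HK} describe this by two Brownian motions whose cross-spectral density has a separate correlation and lag on each dyadic frequency band. For prices observed on a grid of mesh $\tau=2^{-J-1}$, they estimate the lag of any fixed band below the Nyquist frequency $\pi/\tau$. Their error is of order at most $\sqrt L\,\tau$, where $L\to\infty$ is the length of a wavelet filter. The model is first introduced with all fine scales present. Before the asymptotic theory begins, the scales finer than $\tau$ are removed on the ground that they are not identifiable \cite[Section 2.3]{HK}. The sequel \cite{HK2} makes the same truncation.

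This paper asks where the model really has to be truncated. Traders can act faster than prices are recorded, so the finer scales may well be present. Their cross-spectrum is then folded onto the observable frequencies, and the question is whether it can be unfolded. Call the $k$-th band above the Nyquist frequency \emph{octave $k$}. We allow stochastic volatility and missing observations, as in \cite{HK}. We assume that the volatilities are H\"older and bounded above and below, and that the correlation of octave $k$ is bounded away from zero. Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item When the parameters and $k$ are fixed as $J\to\infty$, the lag of octave $k$ can be estimated with error $o_p(\tau)$, whatever the other bands contain.
\item Suppose that the lags of different bands are at least $\tau^{1/3}$ apart and that the H\"older order exceeds $1/2$. Then uniformly consistent estimation is possible exactly when $J-10k\to\infty$, and the minimax rate is $4^k\tau^{3/2}$. At the threshold the minimax error jumps from about $\tau^{13/10}$ to order one.
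\item Suppose that the lags are $O(\tau)$, as they are in the empirical study of \cite{HK}, and that the H\"older order is at least $1/2$. Then the minimax error is $\tau^{1+(1-\alpha)_+/2+o(1)}$ when $k/\log_2J\to\alpha$. Beyond a constant multiple of $\log J$ octaves, the other bands can mask octave $k$ completely.
\end{enumerate}

For a single lag common to all frequencies, Hoffmann, Rosenbaum and Yoshida \cite{HRY} obtained an accuracy close to the mesh, and Koike \cite{Koike} showed that $\tau^{3/2}$ is the right rate for a small lag without noise. Shiotani, Hayashi and Koike \cite{SHK} give minimax bounds for the lag between point processes. None of these works separates components above the Nyquist frequency. It is classical that restrictions on a model can reduce or remove aliasing \cite{Phillips,HS}, and that random sampling can do so \cite{SS}. Gedalyahu and Eldar \cite{GE} recover delays of known pulses from low-rate samples by designing the sampling filters. Here the grid is fixed and infinitely many unknown bands are folded together. We know of no earlier estimator or lower bound for this problem.

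Two of our tools have a long history. The proof of (ii) uses Prony's method, which is standard in super-resolution; see \cite{BGY}. The estimator for (iii) is a polynomial extrapolation of a band-limited function, in the spirit of \cite{Landau,BDM}. The new ingredients are an invariant of four moments that identifies the octave, and the masking construction behind the lower bounds in (iii).

Section \ref{sec:model} sets up the model and the estimators. Section \ref{sec:theory} states the results, Section \ref{sec:summary} summarizes them, and Section \ref{sec:proofs} contains the proofs.

\section*{Notation}

We write $\I=\sqrt{-1}$ and $(\mathcal Fu)(\lambda)=\int u(t)e^{-\I\lambda t}dt$. The letter $l$ always denotes an integer, and $\|h\|=\sup_l|h(l)|$ for a sequence $h$. If $h(l)=\frac1{2\pi}\int_0^{2\pi}g(\lambda)e^{\I l\lambda}d\lambda$, we call the $2\pi$-periodic function $g$ the \emph{spectrum} of $h$. For random variables, $\|\cdot\|_p$ is the $L^p$-norm. The positive constants $c,C$ may change from line to line and depend only on the fixed constants of the model, never on $J$ or $k$.

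\section{Modeling lead-lag effects below the sampling interval}\label{sec:model}

\subsection{Model specification}

Let $\tau=2^{-J-1}$, let $n\tau\to T$ as $J\to\infty$, and fix $\delta\in(0,T)$. For $j\in\Z$ put
\[
\omega_j=2^{j-1}\pi,\qquad\Gamma_j=\{\lambda:\omega_j<|\lambda|\le2\omega_j\}.
\]
Given $R_j\in[-1,1]$ and $\theta_j\in(-\delta,\delta)$, set
\begin{equation}\label{eq:f}
f_J(\lambda)=\sum_{j\in\Z}R_je^{-\I\theta_j\lambda}1_{\Gamma_j}(\tau\lambda).
\end{equation}
This function satisfies $|f_J|\le1$ and $\overline{f_J(\lambda)}=f_J(-\lambda)$. By \cite[Proposition 2]{HK}, there are therefore jointly Gaussian two-sided Brownian motions $B^1,B^2$ with
\[
E\left[\int u\,dB^1\int v\,dB^2\right]=\frac1{2\pi}\int(\mathcal Fu)\overline{(\mathcal Fv)}f_J\,d\lambda
\]
for all real $u,v\in L^2(\R)$. Octave $j$ is called level $1-j$ in \cite{HK}, and the truncated model studied there is the case where $R_j=0$ unless $-J\le j\le0$. Our target is $\theta_k$ with $k\ge1$. It belongs to the time scale $2^{-k}\tau$.

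For $\nu=1,2$ the log-price is $X^\nu_t=\int_0^t\sigma^\nu_sdB^\nu_s$. Here $\sigma^\nu$ is c\`adl\`ag and adapted to some filtration, which may depend on $\nu$, for which $B^\nu$ is a Brownian motion. We fix $\gamma\in(0,1)$, $K\ge1$ and constants $K_p$, and assume
\begin{equation}\label{eq:vol}
K^{-1}\le\sigma^\nu_t\le K,\qquad\|\sigma^\nu_t-\sigma^\nu_s\|_p\le K_p|t-s|^\gamma\quad(p\ge2).
\end{equation}
Each value $X^\nu_{i\tau}$, $0\le i\le n$, is missing with a fixed probability $\pi_\nu<1$, independently of everything else.

Fix $r\in(0,1)$ and $M\ge1$. Among the models above with $|R_k|\ge r$ we single out two classes.
\begin{itemize}
\item The \emph{separated class} $\mathcal S_J(k)$ is defined by $|\theta_j-\theta_{j'}|\ge\tau^{1/3}$ for all distinct $j,j'\in[-J,J]$ with $R_jR_{j'}\ne0$.
\item The \emph{clustered class} $\mathcal C_J(k)$ is defined by $|\theta_j|\le M\tau$ for all $j\ge0$.
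\end{itemize}
If the lags are drawn once, independently and uniformly from $(-\delta,\delta)$, the Borel--Cantelli lemma shows that they are almost surely separated for all large $J$.

\subsection{Identification from the aliased cross-spectrum}

Put $b_j=\theta_j/\tau$ and
\[
S(\lambda)=\frac{2-2\cos\lambda}{\lambda^2},\qquad\Phi_j(x)=\frac1\pi\int_{\omega_j}^{2\omega_j}S(\lambda)\cos(\lambda x)\,d\lambda.
\]
With $\Delta_iY=Y_{(i+1)\tau}-Y_{i\tau}$, formula \eqref{eq:f} gives
\[
\rho(l):=\tau^{-1}E[\Delta_iB^1\Delta_{i+l}B^2]=\sum_jR_j\Phi_j(l-b_j).
\]
More generally, for any bounded real sequence $(a_j)$ the spectrum of $\sum_ja_j\Phi_j(\cdot-b_j)$ is
\begin{equation}\label{eq:alias}
g(\lambda)=\sum_{m\in\Z}S(\lambda-2\pi m)\sum_ja_je^{-\I b_j(\lambda-2\pi m)}1_{\Gamma_j}(\lambda-2\pi m).
\end{equation}
We have $|g|\le\sup_j|a_j|$, because $\sum_mS(\lambda-2\pi m)=1$. The folding in \eqref{eq:alias} can be undone by analytic continuation.

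\begin{proposition}\label{prop:id}
Suppose that $M':=\sup_{j\ge0}|b_j|<\infty$. Then $g$ coincides on $(\pi/2,\pi)$ with an entire function $F$ such that $|F(z)|\le C\sup_j|a_j|e^{(M'+1)|\Im z|}$ and
\[
F(2^k\pi)=a_k,\qquad\I F'(2^k\pi)=a_kb_k\qquad(k\ge1).
\]
In particular, among parameters with bounded lags, the sequence $\sum_ja_j\Phi_j(\cdot-b_j)$ determines $a_k$ and $a_kb_k$ for every $k\ge1$.
\end{proposition}

\subsection{Construction of estimators}

Let $\chi^\nu_i$ be the indicator that $X^\nu$ is observed at both $i\tau$ and $(i+1)\tau$. Define
\[
\widehat\rho(l)=\sum_{i:\,0\le i,\,i+l<n}\chi^1_i\chi^2_{i+l}\,\Delta_iX^1\Delta_{i+l}X^2 .
\]
Put $\varpi=(1-\pi_1)^2(1-\pi_2)^2$ and
\[
\Sigma(\theta)=\varpi\int_{\{s:\,s,\,s+\theta\in[0,n\tau]\}}\sigma^1_s\sigma^2_{s+\theta}\,ds,\qquad\alpha_j=R_j\Sigma(\theta_j).
\]
Lemma \ref{lem:emp} below shows that $\widehat\rho(l)$ estimates $\sum_j\alpha_j\Phi_j(l-b_j)$ with an error of order
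\[
\eta=\tau^{1/2}\ \ (\gamma>\tfrac12),\qquad\eta=J\tau^{1/2}\ \ (\gamma=\tfrac12),\qquad\eta=\tau^\gamma\ \ (\gamma<\tfrac12).
\]
By \eqref{eq:vol} we can fix a constant $\bar a$ such that, for large $J$, $|\alpha_j|\le\bar a/2$ for all $j$, and $|\alpha_k|\ge2/\bar a$ whenever $|R_k|\ge r$. Let
\[
\mathcal G_J=\{b\in\tau\Z:|b|\le\delta/\tau\},\qquad D=\tau^{-2/3}/5,\qquad\mathcal D_d(\phi,b)=\max_{|l-b|\le d}|\widehat\rho(l)-\phi(l)|.
\]
We use one estimator for each theorem. Ties are broken by a fixed rule, and an estimator is set to zero when it is undefined.

\emph{Fixed parameters.} For $a\in[-\bar a,\bar a]^{\Z}$ write $\phi_{a,b}=\sum_ja_j\Phi_j(\cdot-b)$. Minimize $\mathcal D_D(\phi_{a,b},b)$ over $b\in\mathcal G_J$ and over such $a$ with $|a_k|\ge1/\bar a$. Set $\check\theta_k=\tau\check b$, where $\check b$ is a minimizing value of $b$.

\emph{Separated lags.} Call $(a,b)\in\tau\Z\times\mathcal G_J$ admissible if $1/\bar a\le|a|\le\bar a$ and $\mathcal D_D(a\Phi_k(\cdot-b),b)\le\eta^{4/5}$. Let $(\widehat a,\widehat b)$ minimize $\mathcal D_{D_0}(a\Phi_k(\cdot-b),b)$ over the admissible pairs, where $D_0$ is the constant of Proposition \ref{prop:stab} below. Set $\widehat\theta_k=\tau\widehat b$.

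\emph{Clustered lags.} Let $N$ be the largest integer with $N^N\le\tau^{-1/2}$, so that $N\sim J/(2\log_2J)$. Fix an even function $\varphi$ with $1_{[-1,1]}\le\varphi\le1_{[-2,2]}$ and $|(\mathcal F\varphi)(u)|\le Ce^{-\sqrt{|u|}}$, for example a Gevrey cutoff of order $3/2$. Let $\widehat\Pi$ be the polynomial of degree less than $N$ that interpolates
\[
\widehat F(\lambda)=\sum_l\varphi(l/J^3)\widehat\rho(l)e^{-\I l\lambda}
\]
at $N$ equally spaced points $2\pi/3=\lambda_1<\dots<\lambda_N=5\pi/6$. Set $\widetilde\theta_k=\tau\widetilde b$, where $\widetilde b$ is the point of $[-M,M]$ nearest to $\I\widehat\Pi'(2^k\pi)/\widehat\Pi(2^k\pi)$.

\section{Asymptotic theory}\label{sec:theory}

The assumptions of Section \ref{sec:model} are in force throughout. We begin with the asymptotic regime of \cite{HK}.

\begin{theorem}\label{thm:fixed}
Suppose that $k\ge1$ and $(R_j,\theta_j)_{j\in\Z}$ do not depend on $J$, and that $|R_k|\ge r$. Then $\tau^{-1}(\check\theta_k-\theta_k)\to0$ in probability as $J\to\infty$.
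\end{theorem}

No separation is needed here, and infinitely many octaves may share the lag $\theta_k$. We next let $k=k_J$ grow. For a class $\mathcal P$ of models and $v>0$, put
\[
\mathfrak M(\mathcal P,v)=\inf_{\bar\theta}\sup_{P\in\mathcal P}P(|\bar\theta-\theta_k|\ge v),
\]
where the infimum runs over all estimators.

\begin{theorem}\label{thm:sep}
Let $k=k_J\ge1$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item If $32^k\eta\to0$, then
\[
\lim_{x\to\infty}\limsup_{J\to\infty}\sup_{P\in\mathcal S_J(k)}P\big(|\widehat\theta_k-\theta_k|>x\,4^k\tau\eta\big)=0.
\]
\item If $J-10k\to\infty$, then $\liminf_J\mathfrak M(\mathcal S_J(k),4^k\tau^{3/2})>0$.
\item If $J-10k$ does not tend to $\infty$, then $\limsup_J\mathfrak M(\mathcal S_J(k),\delta/2)>0$.
\end{enumerate}
Hence, for $\gamma>1/2$, a uniformly consistent estimator of $\theta_k$ on $\mathcal S_J(k)$ exists if and only if $J-10k\to\infty$, and in that case the minimax rate is $4^k\tau^{3/2}$.
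\end{theorem}

\begin{rmk}
The number $10$ arises as follows. Away from its lag, the contribution of octave $k$ to $\rho$ has an expansion whose coefficients are at most of orders $4^{-k},8^{-k},16^{-k},32^{-k},\dots$. A neighboring octave can imitate the first three coefficients, but no other octave can imitate the first four. So $32^{-k}$ must exceed the noise level $\tau^{1/2}$. The contribution itself has size at least $c8^{-k}$ and is still far above the noise at the threshold. What is lost there is the information about which octave produced it.
\end{rmk}

\begin{theorem}\label{thm:cl}
Suppose that $\gamma\ge1/2$. There are constants $c,C,C_1>0$ such that the following statements hold for every sequence $k=k_J\ge1$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item $\sup_{P\in\mathcal C_J(k)}P\big(|\widetilde\theta_k-\theta_k|>\tau(C2^k/N)^N\big)\to0$.
\item $\liminf_J\mathfrak M\big(\mathcal C_J(k),\tau(c\min\{2^k,N\}/N)^N\big)>0$.
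\item Suppose that $k\ge C_1\log J$. Then, for either sign and large $J$, there is a model in $\mathcal C_J(k)$ with $R_k=r$ and $\theta_k=\pm\tau/2$ whose data law is within $o(1)$, in total variation, of the data law for two independent Brownian motions. In particular, $\liminf_J\mathfrak M(\mathcal C_J(k),\tau/2)>0$.
\end{enumerate}
\end{theorem}

\begin{rmk}
We have $N^N=\tau^{-1/2+o(1)}$ and $\log N\sim\log J$. Hence, if $k/\log_2J\to\alpha$, the minimax error is $\tau^{1+(1-\alpha)_+/2+o(1)}$; for $\alpha\ge1$ the upper bound is the trivial one, $M\tau$. An error $o_p(\tau)$ is attainable for $k\le\log_2N-\log_2(2C)$ and unattainable for $k\ge C_1\log J$. Even for a fixed, sufficiently large $k$, part (b) exceeds $\tau^{3/2}$ by more than any power of $J$.
\end{rmk}

\begin{rmk}
All lower bounds are proved with $\sigma^1=\sigma^2=1$ and hold with complete data. In Theorem \ref{thm:sep} they use at most two non-zero correlations. In Theorem \ref{thm:cl}(c) the masking correlations tend to zero uniformly.
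\end{rmk}

\section{Summary}\label{sec:summary}

In the model of \cite{HK}, the sampling interval is not the finest scale at which a lag can be estimated. For H\"older order $\gamma>1/2$, the limit lies $J/10$ octaves further when the lags are separated, and of order $\log J$ octaves further when they are clustered. These are asymptotic statements that rely on the exact band structure \eqref{eq:f}, and we make no claim about finite samples.

Three questions are left open. For $\gamma\le1/2$, the bounds of Theorem \ref{thm:sep} do not match. In the clustered class, we have not found the constant in front of $\log J$ at which the accuracy $o(\tau)$ is lost. Finally, we give no uniform upper bound for lags that are neither separated nor clustered.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:id}}

For $\lambda\in(\pi/2,\pi)$, the point $\lambda-2\pi m$ lies in a band $\Gamma_{j(m)}$, where $j(m)\ge0$ does not depend on $\lambda$. Also $j(2^{k-1})=k$. On this interval $g$ therefore equals
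\begin{equation}\label{eq:F}
F(z)=\sum_ma_{j(m)}S(z-2\pi m)e^{-\I b_{j(m)}(z-2\pi m)}.
\end{equation}
Since $|S(z)|\le Ce^{|\Im z|}/(1+|z|^2)$, the series converges locally uniformly and obeys the stated bound. We have $S(0)=1$ and $S'(0)=0$, and $S$ has a double zero at every other multiple of $2\pi$. This gives the values of $F$ and $F'$ at $2^k\pi$.\qed

\subsection{Preliminary estimates}

We have $S(\lambda)\le\min\{1,4/\lambda^2\}$, and $S$ has bounded variation. Direct estimation and integration by parts give
\begin{equation}\label{eq:Phi}
|\Phi_j(x)|\le C\min\{2^{-|j|},|x|^{-1}\},\qquad|\Phi_j'(x)|\le C\min\{1,4^j\}.
\end{equation}

\begin{lemma}\label{lem:emp}
Put $\zeta(l)=\widehat\rho(l)-\sum_j\alpha_j\Phi_j(l-b_j)$. For each $p\ge2$ we have $\|\zeta(l)\|_p\le C_p\eta$, uniformly in $l$ and in the model.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $p$. The Burkholder--Davis--Gundy inequality gives $\|\Delta_iX^\nu-\sigma^\nu_{i\tau}\Delta_iB^\nu\|_{2p}\le C\tau^{1/2+\gamma}$. Put
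\[
w_i=\sigma^1_{i\tau}\sigma^2_{(i+l)\tau},\qquad\xi_i=\chi^1_i\chi^2_{i+l}\Delta_iB^1\Delta_{i+l}B^2-\varpi\tau\rho(l).
\]
By H\"older's inequality and a Riemann sum approximation, $\widehat\rho(l)$ differs from $\sum_iw_i\xi_i+\Sigma(l\tau)\rho(l)$ by at most $C\tau^\gamma$ in $L^p$.

We claim that $\|\sum_{i\in I}\xi_i\|_{2p}\le C\tau|I|^{1/2}$ for every interval $I$ of indices. Given the $\chi$'s, the sum is a quadratic polynomial in Gaussian variables. Its conditional variance is at most $2\tau^2|I|$, because each series of increments is white and the cross-covariance matrix has norm at most $\tau$. The $L^{2p}$-norm of such a polynomial is at most a constant times its $L^2$-norm \cite[Theorem 5.10]{Janson}. The conditional mean is $\tau\rho(l)$ times a sum of $|I|$ bounded, centered, $1$-dependent variables. This proves the claim.

The weights $w_i$ may depend on the $\xi_i$, so we use the dyadic argument of Young \cite{Young}. Renumber the indices to start at $0$, and put $w^{(s)}_i=w_{2^s\lfloor2^{-s}i\rfloor}$. The difference $w^{(s)}-w^{(s+1)}$ is constant on blocks of length $2^s$, where its $L^{2p}$-norm is at most $C(2^s\tau)^\gamma$. Hence
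\[
\Big\|\sum_iw_i\xi_i\Big\|_p\le C\tau n^{1/2}+C\sum_{s\ge0:\,2^s\le n}n2^{-s}(2^s\tau)^\gamma\tau2^{s/2}\le C\eta.
\]
Finally, $\|\Sigma(\theta)-\Sigma(\theta')\|_p\le C|\theta-\theta'|^\gamma$, so \eqref{eq:Phi} yields
\[
\Big\|\Sigma(l\tau)\rho(l)-\sum_j\alpha_j\Phi_j(l-b_j)\Big\|_p\le C\tau^\gamma\sum_j|l-b_j|^\gamma|\Phi_j(l-b_j)|\le C\tau^\gamma\sum_j2^{-(1-\gamma)|j|}.\qedhere
\]
\end{proof}

By Markov's inequality with large $p$, the event
\[
\Omega_J=\Big\{\max_{|l|\le2n}|\zeta(l)|\le\eta^{9/10}\Big\}
\]
has probability tending to one, uniformly in the model.

\begin{lemma}\label{lem:two}
Consider two models with $\sigma^1=\sigma^2=1$ and all correlations bounded by $r$ in absolute value. Let $\rho,\rho'$ be their cross-covariances and $g,g'$ the corresponding spectra. The Kullback--Leibler divergence between the data laws is at most $C\kappa$, where
\[
\kappa=n\sum_l|\rho(l)-\rho'(l)|^2=\frac n{2\pi}\int_0^{2\pi}|g-g'|^2d\lambda.
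\]
Under one of the two models, any given estimator errs by at least $|\theta_k-\theta_k'|/2$ with probability at least $e^{-C\kappa}/4$.
\end{lemma}

\begin{proof}
Deleting observations at random cannot increase the divergence. With complete data, the normalized increments are Gaussian with identity diagonal blocks and a Toeplitz off-diagonal block of norm at most $\sup|g|\le r$. Both covariance matrices thus have eigenvalues in $[1-r,1+r]$. The divergence is then at most $C$ times the squared Frobenius distance between them, and this squared distance is at most $2\kappa$. The last claim holds because any test between two laws with divergence $d$ has an error probability of at least $e^{-d}/4$ \cite[Theorem 2.2]{Tsybakov}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

Fix $\eps>0$. We claim that there are $\eps'>0$ and $D'<\infty$ such that, for $a,a'\in[-\bar a,\bar a]^\Z$ with $|a_k|\ge1/\bar a$ and $b,b'\in\R$,
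\begin{equation}\label{eq:compact}
\max_{|l-b|\le D'}|\phi_{a,b}(l)-\phi_{a',b'}(l)|\le\eps'\quad\Longrightarrow\quad a'_k\ne0\ \text{ and }\ |b-b'|\le\eps.
\end{equation}
Otherwise take counterexamples with $\eps'\to0$ and $D'\to\infty$, shifted by integers so that $b\in[0,1]$. Along a subsequence, $a$ and $a'$ converge coordinatewise, $b$ converges, and $b'$ converges in $[-\infty,\infty]$. By \eqref{eq:Phi}, the limits satisfy $\phi_{a,b}=\phi_{a',b'}$ on $\Z$, where the right side means zero if $b'$ is infinite. Proposition \ref{prop:id} shows that $b'$ is finite, $a_k'=a_k$ and $b'=b$. This is a contradiction.

Choose $j_0\ge k$ such that $\bar a\sum_{|j|>j_0}\sup|\Phi_j|\le\eps'/8$. For large $J$, the distinct values among $b_j$, $|j|\le j_0$, are at least $5D$ apart. Given $b\in\mathcal G_J$, let $b'$ be the nearest of these values, and put $a'_j=\alpha_j1\{|j|\le j_0,\,b_j=b'\}$. By \eqref{eq:Phi}, on $\Omega_J$ and for large $J$ we have $\mathcal D_D(\phi_{a',b'},b)\le\eps'/4$ for all $b\in\mathcal G_J$.

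Taking $b$ within $\tau$ of $b_k$ shows that the minimum defining $\check b$ is at most $\eps'/2$. Taking $b=\check b$, we can then apply \eqref{eq:compact}. It gives $a_k'\ne0$, hence $b'=b_k$, and $|\check b-b_k|\le\eps$.\qed

\subsection{Proof of Theorem \ref{thm:sep}}

The upper bound rests on the following deterministic estimate, which says how well one octave can imitate another.

\begin{proposition}\label{prop:stab}
There are constants $\eps_1,c>0$ and $D_0\ge1$, depending only on $\bar a$, with the following property. Let $k\ge1$, $j\in\Z$, $|a|\le\bar a^2$ and $b,b'\in\R$. Put
\[
h(l)=\Phi_k(l-b)-a\Phi_j(l-b'),\qquad h^*=\max_{|l-b|\le D_0}|h(l)|.
\]
Then $\|\Phi_k(\cdot-b)\|\ge c8^{-k}$. If moreover $\|h\|\le\eps_18^{-k}$, then $|b-b'|\le D_0$ and
\[
h^*\ge\begin{cases}c\,32^{-k}2^{|j-k|/2}&\text{if }j\ne k,\\ c\min\{32^{-k},4^{-k}|b-b'|\}&\text{if }j=k.\end{cases}
\]
\end{proposition}

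We first attach four moments to each octave $j\ge2$ and show that they determine the octave and the lag. We then bound the differences of these moments in terms of $h$, prove the proposition, and deduce the theorem.

\subsubsection{Four moments determine the octave}

Let $j\ge2$, $\omega=\omega_j$ and $\Psi_j(x)=\int_\omega^{2\omega}\lambda^{-2}\cos(\lambda x)d\lambda$. Then
\begin{equation}\label{eq:diff}
\pi\Phi_j(x)=2\Psi_j(x)-\Psi_j(x+1)-\Psi_j(x-1).
\end{equation}
Integrate by parts four times and use $\omega\in2\pi\Z$. For $l\ne b$ this gives
\begin{equation}\label{eq:exp}
\Psi_j(l-b)=G_{j,b}(l)+\mathcal R_j(l-b),\qquad G_{j,b}(z)=\sum_{q=0}^3\frac{m_q(\omega b)}{\omega^{q+2}(z-b)^{q+1}},
\end{equation}
where $\mathcal R_j(x)=120x^{-4}\int_\omega^{2\omega}\lambda^{-6}\cos(\lambda x)d\lambda$ and
\begin{align*}
m_0(\psi)&=\sin\psi-\tfrac14\sin2\psi,&m_1(\psi)&=2\cos\psi-\tfrac14\cos2\psi,\\
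m_2(\psi)&=-6\sin\psi+\tfrac38\sin2\psi,&m_3(\psi)&=-24\cos\psi+\tfrac34\cos2\psi.
\end{align*}
One more integration by parts shows that
\begin{equation}\label{eq:rem}
|\mathcal R_j(x)|+\omega^{-1}|\mathcal R_j'(x)|\le C\omega^{-6}|x|^{-5}\qquad(|x|\ge\tfrac14).
\end{equation}

Write $m=(m_0,\dots,m_3)$. For $v=(v_0,\dots,v_3)\in\R^4$ put
\[
H_0=v_1^2-v_0v_2,\qquad H_1=v_1v_2-v_0v_3,\qquad H_2=v_2^2-v_1v_3,
\]
and, if $H_0\ne0$,
\[
U=\frac{H_1}{2H_0},\qquad V=\frac{H_2}{H_0}-U^2.
\]
Let $(\mathsf T_{t,s}v)_q=\sum_{i\le q}\binom qit^{q-i}s^iv_i$. This is the action of $x\mapsto t+sx$ on moments. For $a\ne0$ and $s>0$,
\begin{equation}\label{eq:cov}
H_0(a\mathsf T_{t,s}v)=a^2s^2H_0(v),\quad U(a\mathsf T_{t,s}v)=t+sU(v),\quad V(a\mathsf T_{t,s}v)=s^2V(v).
\end{equation}
Indeed, if $v_q=w_1z_1^q+w_2z_2^q$, then $H_0=-w_1w_2(z_1-z_2)^2$, $U=(z_1+z_2)/2$ and $V=-(z_1-z_2)^2/4$, as in Prony's method. The rational identities \eqref{eq:cov} thus hold on a set with non-empty interior, and hence everywhere.

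\begin{lemma}\label{lem:geo}
For every $\psi\in\R$ the following statements hold.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item At $v=m(\psi)$ we have $\frac{49}{16}\le H_0\le\frac{169}{16}$, $|U|\le\frac98$ and $3.7\le V\le14$.
\item We have $|m_0(\psi)|+|m_1(\psi)|\ge\frac34$. For $|t|\le\frac52$ we have $|W(\psi,t)|\ge c|t|$, where
\[
W(\psi,t)=m_1(\psi)m_0(\psi+t)-m_0(\psi)\{m_1(\psi+t)+tm_0(\psi+t)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $y=\cos\psi$, expansion gives
\begin{align*}
16H_0&=97-44y-30y^2+28y^3-2y^4,\\
16H_1&=(-12+189y-144y^2+6y^3)\sin\psi,\\
16H_2&=579-24y+189y^2-96y^3+3y^4.
\end{align*}
Clearly $16H_0\le169$. Moreover,
\[
16H_0=49+(1-y)(48+4y-26y^2+2y^3)=81+(1+y)(16-60y+30y^2-2y^3).
\]
So $16H_0\ge49$ always, and $16H_0\ge81$ for $y\le0$. Since $|y\sin\psi|\le\frac12$, we have $16|H_1|\le12+\frac{189}2$ for $y\ge0$ and $16|H_1|\le12+\frac{339}2$ for $y\le0$. In both cases $|U|\le\frac98$. Next,
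\begin{align*}
16(H_2-5H_0)&=94+196y+339y^2-236y^3+13y^4,\\
16(14H_0-H_2)&=35+(1-y)(744+152y-457y^2+31y^3).
\end{align*}
The first expression is positive for $y\ge0$ because $339y^2\ge236y^3$, and for $y\le0$ because $94+196y+339y^2$ has no real root. The second is positive because $744>152+457+31$. Hence $5-\frac{81}{64}\le V\le14$.

(b) We have $m_1'=-2m_0$. The function $w=m_1m_0'+m_0^2$ satisfies
\[
8w=9+2y+6y^2-12y^3+2y^4\ge5,
\]
where for $y\ge0$ we use $2y+6y^2\ge8y^3$. The curve $p=\frac12m_1+\I m_0$ satisfies $|p(\psi)-e^{\I\psi}|\le\frac14$, which gives the first claim.

We show that $W(\psi,t)>0$ for $0<t\le\frac52$. Suppose first that $m_0(\psi)m_0(\psi+t)>0$. Since $m_0$ has the sign of the sine and $t<\pi$, $m_0$ has no zero on $[\psi,\psi+t]$. On this interval $\kappa(u)=u+m_1(u)/m_0(u)$ has derivative $-w/m_0^2<0$. Therefore
\[
W(\psi,t)=m_0(\psi)m_0(\psi+t)\{\kappa(\psi)-\kappa(\psi+t)\}>0.
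\]
In the remaining case, $W(\psi,t)\ge2\Im\{\overline{p(\psi)}p(\psi+t)\}$. The argument of $p$ is strictly increasing, because $2\Im(\bar pp')=w+m_0^2>0$. Its increase over $[\psi,\psi+t]$ is at most $\frac52+2\arcsin\frac14<\pi$. So again $W(\psi,t)>0$.

Finally, $W(\psi,-t)=-W(\psi-t,t)$ and $\partial_tW(\psi,0)=w(\psi)$. Thus $W/t$ extends to a positive continuous function on $\R\times[-\frac52,\frac52]$. It is periodic in $\psi$, so it is bounded away from zero.
\end{proof}

By uniform continuity we can fix $\eps_0>0$ such that, for all $\psi$ and $v$,
\begin{align}
\max_{q\le2}|v_q-m_q(\psi)|\le\eps_0&\ \Longrightarrow\ 3\le H_0(v)\le11,\label{eq:near3}\\
\max_{q\le3}|v_q-m_q(\psi)|\le\eps_0&\ \Longrightarrow\ |U(v)|\le\tfrac54,\quad3.6\le V(v)\le14.4.\label{eq:near4}
\end{align}
Since $14/4<3.6$ and $4\times3.7>14.4$, it follows from \eqref{eq:cov} that
\begin{equation}\label{eq:gap}
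\max_{q\le3}|m_q(\psi)-(a\mathsf T_{t,s}m(\psi'))_q|>\eps_0\qquad\text{if }s\ge2\text{ or }0<s\le\tfrac12,
\end{equation}
for all real $a,t,\psi,\psi'$. This is the sense in which $V$ identifies the octave.

\begin{lemma}\label{lem:mom}
Let $k,j\ge2$, let $L\ge1$ be an integer, and suppose that $|b-b'|\le L$. With $h$ as in Proposition \ref{prop:stab}, put
\[
\mathcal R^*=\max_{3L\le l-b\le13L}|\mathcal R_k(l-b)-a\mathcal R_j(l-b')|,\qquad\mathcal E=L^2\max_{|l-b|\le13L}|h(l)|+\mathcal R^*.
\]
Expand $G=G_{k,b}-aG_{j,b'}$ at infinity in powers of $z-\beta$, where $\beta\in\{b,b'\}$. For $0\le q\le3$, the coefficient of $(z-\beta)^{-q-1}$ is at most $CL^{q+1}\mathcal E$ in absolute value, with $C$ universal.
\end{lemma}

\begin{proof}
Put $l_i=\lceil b\rceil+iL$ for $3\le i\le12$. Summing \eqref{eq:diff} twice and using \eqref{eq:exp}, we find an affine function $\ell$ with $|G(l_i)-\ell(l_i)|\le C\mathcal E$ at these ten points. Let $y=(z-b)/L$ and $d=(b'-b)/L$. Then $y^4(y-d)^4(G-\ell)$ is a polynomial in $y$ of degree at most $9$. It is bounded by $C\mathcal E$ at ten points of $[3,13]$ with unit spacing. By Lagrange interpolation, $|G-\ell|\le C\mathcal E$ on the circle $|y|=2$. Now integrate $(z-\beta)^q(G-\ell)$ over this circle.
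\end{proof}

\subsubsection{Proof of Proposition \ref{prop:stab}}

Write $\phi=\Phi_k(\cdot-b)$, $\widetilde\phi=a\Phi_j(\cdot-b')$, $\omega=\omega_k$ and $\psi=\omega b$.

\emph{Step 1: size and decay.} Let $k\ge2$ and $\mu=|m_0(\psi)|\omega^{-2}+\omega^{-3}$. Apply Lemma \ref{lem:mom} with $a=0$. Together with Lemma \ref{lem:geo}(b) and \eqref{eq:rem}, it gives
\[
c\mu\le|m_0(\psi)|\omega^{-2}+|m_1(\psi)|\omega^{-3}\le C(L^4\|\phi\|+L^{-3}\omega^{-6}).
\]
A large universal choice of $L$ yields $\|\phi\|\ge c\mu\ge c8^{-k}$. Also, \eqref{eq:diff}--\eqref{eq:rem} give $|\phi(l)|\le C\mu|l-b|^{-3}$ for $|l-b|\ge2$. Hence
\begin{equation}\label{eq:decay}
|\Phi_k(l-b)|\le C\|\Phi_k(\cdot-b)\|(1+|l-b|)^{-3}\qquad(k\ge2).
\end{equation}
For each fixed $i\le1$, the norm $\|\Phi_i(\cdot-b)\|$ is continuous and periodic in $b$, and it is positive by \eqref{eq:alias}. It is therefore bounded below. This covers $k=1$.

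\emph{Step 2: localization.} By Step 1, we can make $\|h\|/\|\phi\|$ as small as we wish by decreasing $\eps_1$. We require it to be at most $\frac12$, so that $a\ne0$. If $k,j\ge2$, then at a point where $|\phi|$ is maximal we have $|\widetilde\phi|\ge\|\widetilde\phi\|/3$. By \eqref{eq:decay}, this forces $|b-b'|\le L_0$ for a universal constant $L_0$.

We claim that, for any $\eps>0$ and all sufficiently small $\eps_1$,
\begin{equation}\label{eq:low}
\min\{k,j\}\le1\quad\Longrightarrow\quad k=j=1\ \text{ and }\ |a-1|+|b-b'|\le\eps.
\end{equation}
Otherwise take counterexamples with $\|h\|/\|\phi\|\to0$ and $b\in[0,1]$. By Step 1 and \eqref{eq:Phi}, along a subsequence $\phi/\|\phi\|$ converges uniformly to a non-zero sequence that vanishes at infinity. The sequences $\widetilde\phi/\|\phi\|$ have the same limit. Consider any such limit of sequences $u\Phi_i(\cdot-\beta)$. After passing to a further subsequence there are three cases.
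\begin{itemize}
\item If $i\to-\infty$, then $\|\Phi_i(\cdot-\beta)\|\ge c2^i$ and $|\Phi_i'|\le C4^i$. The limit would be constant, which is impossible.
\item If $i\ge2$ throughout, then \eqref{eq:decay} shows that $\beta$ stays bounded and that the limit is $O(|l|^{-3})$. Its spectrum is continuously differentiable.
\item If $i\le1$ is constant, then $u$ and $\beta$ stay bounded, and the limit is $u\Phi_i(\cdot-\beta)$ for some $u\ne0$ and $\beta$. On $(-\pi,\pi)$ its spectrum has modulus $|u|S(\lambda)1_{\Gamma_i}(\lambda)$ if $i\le0$, and $|u|S(2\pi-|\lambda|)$ if $i=1$. This modulus determines $i$. It has a jump if $i\le0$. If $i=1$, it has a corner at $\pi$, where it is positive. So the spectrum is not continuously differentiable.
\end{itemize}
Hence $k=j=1$ eventually. Proposition \ref{prop:id} then gives $a\to1$ and $b-b'\to0$, a contradiction. This proves \eqref{eq:low}.

\emph{Step 3: the case $k=j=1$.} The sequences $\Phi_1(\cdot-b)$ and $\Phi_1'(\cdot-b)$ are linearly independent, since their spectra on $(0,\pi)$ differ by the factor $\I(\lambda-2\pi)$. By compactness, there is a constant $D_1$ such that
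\[
\max_{|l-b|\le D_1}|u_1\Phi_1(l-b)+u_2\Phi_1'(l-b)|\ge c(|u_1|+|u_2|)
\]
for all real $b,u_1,u_2$. Since $\Phi_1''$ is bounded, Taylor's formula and \eqref{eq:low} with small $\eps$ give $h^*\ge c|b-b'|$, provided that $D_0\ge D_1$.

From now on $k,j\ge2$. We take a large integer $L\ge L_0$, depending only on $\bar a$, and set $D_0=\max\{13L,D_1\}$. Put
\[
s=2^{k-j},\qquad t=\omega(b'-b),\qquad v=as^2\mathsf T_{t,s}m(\omega_jb').
\]
The coefficient of $(z-b)^{-q-1}$ in Lemma \ref{lem:mom} equals $\omega^{-q-2}(m_q(\psi)-v_q)$. Hence
\begin{equation}\label{eq:mv}
|m_q(\psi)-v_q|\le C\omega^{q+2}L^{q+1}\mathcal E,\qquad\mathcal E\le L^2h^*+CL^{-5}(\omega^{-6}+|a|\omega_j^{-6}).
\end{equation}

\emph{Step 4: the case $j\ne k$.} By \eqref{eq:gap} and \eqref{eq:mv}, $\omega^{-5}\le CL^4\mathcal E$. The same argument for $-G/a$, expanded in powers of $z-b'$, gives $|a|\omega_j^{-5}\le CL^4\mathcal E$. Add the two inequalities. For large $L$ the remainder terms are absorbed by the left side, and we obtain
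\begin{equation}\label{eq:five}
\omega^{-5}+|a|\omega_j^{-5}\le Ch^*,\qquad\mathcal E\le Ch^*.
\end{equation}
It remains to gain the factor $2^{|j-k|/2}$. Suppose first that $|m_q(\psi)-v_q|>\eps_0$ for some $q\le2$. Then $h^*\ge c16^{-k}$. Also $c8^{-k}\le\|\widetilde\phi\|\le C2^{-j}$, so $|j-k|\le2k+C$, and the claim follows. Otherwise \eqref{eq:near3} and \eqref{eq:cov} show that $c\le|a|s^3\le C$. Since $|a|\le\bar a^2$, this gives $j\le k+C$. Then \eqref{eq:five} gives $h^*\ge c32^{-k}4^{k-j}$, which again suffices.

\emph{Step 5: the case $j=k$.} If $\max_{q\le3}|m_q(\psi)-v_q|>\eps_0$, then \eqref{eq:mv} gives $h^*\ge c32^{-k}$ for large $L$. Otherwise we use $v=a\mathsf T_{t,1}m(\psi+t)$. By \eqref{eq:cov}, \eqref{eq:near3} and \eqref{eq:near4}, we have $c\le|a|\le C$ and $|t|\le\frac54+\frac98<\frac52$. Put
\[
\beta=|m_0(\psi)-v_0|+|m_1(\psi)-v_1|.
\]
Since $aW(\psi,t)=m_1(\psi)v_0-m_0(\psi)v_1$, Lemma \ref{lem:geo}(b) gives $|t|\le C\beta$. Since $v_q=am_q(\psi)+O(|t|)$, it also gives $|a-1|\le C\beta$. By \eqref{eq:rem},
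\[
\mathcal R^*\le CL^{-5}\omega^{-6}(|t|+|a-1|)\le CL^{-5}\omega^{-6}\beta.
\]
The first inequality of \eqref{eq:mv} now yields $\beta\le CL^4\omega^3h^*+CL^{-3}\omega^{-3}\beta$. For large $L$ we conclude that $|b-b'|=|t|/\omega\le C\omega^2h^*$.\qed

\subsubsection{Completion of the proof of Theorem \ref{thm:sep}}

(a) For large $J$ we have $k\le J$ and $8^{-k}\ge\eta^{3/5}$. Put
\[
Z_j=\eta^{-1}\max_{|l-b_j|\le2D_0}|\zeta(l)|,\qquad Z=1+\sum_j2^{-|j-k|/2}Z_j.
\]
Lemma \ref{lem:emp} gives $E[Z]\le C$. We work on $\Omega_J$.

Given $b\in\mathcal G_J$, let $j$ minimize $|b_j-b|$ subject to $|j|\le J$ and $R_j\ne0$. The lags of all other such octaves are at least $5D/2$ away from $b$. By \eqref{eq:Phi},
\begin{equation}\label{eq:local}
\max_{|l-b|\le D}|\widehat\rho(l)-\alpha_j\Phi_j(l-b_j)-\zeta(l)|\le C(J/D+2^{-J})=o(\eta).
\end{equation}
In particular, the grid point nearest to $(\alpha_k,b_k)$ is admissible, and its value of $\mathcal D_{D_0}$ is at most $\eta(Z_k+1)$.

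Now take $b=\widehat b$ and the corresponding $j$, and put $h=\Phi_k(\cdot-\widehat b)-(\alpha_j/\widehat a)\Phi_j(\cdot-b_j)$. Admissibility and \eqref{eq:local} give $|h(l)|\le C\eta^{4/5}$ for $|l-\widehat b|\le D$.

We must have $|b_j-\widehat b|\le D/2$. If not, the second term of $h$ is $O(1/D)$ for $|l-\widehat b|\le D/4$, while the first term is $O(1/D)$ for all other $l$. This would give $\|\Phi_k(\cdot-\widehat b)\|\le C\eta^{4/5}$, contrary to Proposition \ref{prop:stab}.

Both terms of $h$ are therefore $O(1/D)$ for $|l-\widehat b|>D$. Thus $\|h\|\le C\eta^{4/5}\le\eps_18^{-k}$, and Proposition \ref{prop:stab} applies. It gives $|\widehat b-b_j|\le D_0$, so minimality and \eqref{eq:local} yield
\[
h^*\le\bar a\eta(Z_k+Z_j+2)\le C\eta\,2^{|j-k|/2}Z.
\]
Since $32^k\eta\to0$, we have $C\eta Z<c32^{-k}$ with probability tending to one uniformly. On this event Proposition \ref{prop:stab} forces $j=k$ and $|\widehat b-b_k|\le C4^k\eta Z$. Markov's inequality completes the proof.

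(b) Let $R_k=r$ be the only non-zero correlation. We compare the lags $b_k=\beta$ and $b_k=\beta+\eps$, where $\eps=2\cdot4^k\tau^{1/2}$. Note that $\eps=o(4^{-k})$.

If $k\ge4$, choose $\beta\in[\frac38,\frac58]$ with $m_0'(\omega_k\beta)=0$. For $b\in[\beta,\beta+\eps]$ we then have $|m_0'(\omega_kb)|\le2\omega_k\eps$. Differentiating \eqref{eq:exp} gives
\[
|\partial_b\Psi_k(l-b)|\le\frac{|m_0'(\omega_kb)|}{\omega_k|l-b|}+\frac C{\omega_k^2|l-b|^2}\le\frac{C4^{-k}}{1+|l|}.
\]
By \eqref{eq:diff}, the last bound also holds for $|\partial_b\Phi_k(l-b)|$. If $k\le3$, take $\beta=\frac12$; the same bound for $\Phi_k$ follows by integration by parts. In both cases $\kappa\le Cn\eps^216^{-k}\le C$, and Lemma \ref{lem:two} applies.

(c) Pass to a subsequence along which $J-10k$ is bounded above and $k\ge4$. For $b\in\Z+\frac12$, both $\omega_kb$ and $\omega_{k-1}b$ lie in $2\pi\Z$. Since $m(0)=(0,\frac74,0,-\frac{93}4)$ and $\omega_{k-1}^{-3}=8\omega_k^{-3}$, \eqref{eq:exp} and \eqref{eq:rem} give
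\[
|\Psi_k(l-b)-\tfrac18\Psi_{k-1}(l-b)|\le C32^{-k}|l-b|^{-4}\qquad(l\in\Z).
\]
Choose $b\in\Z+\frac12$ with $\tau b\to2\delta/3$. Let $R_k=r$, $R_{k-1}=r/8$, and let all other correlations vanish. Compare
\[
(b_k,b_{k-1})=(b,-b)\qquad\text{with}\qquad(b_k,b_{k-1})=(-b,b).
\]
Both models lie in $\mathcal S_J(k)$. By \eqref{eq:diff}, $\kappa\le Cn2^{-10k}\le C$, and Lemma \ref{lem:two} applies.\qed

\subsection{Proof of Theorem \ref{thm:cl}}

By the definition of $N$, for large $J$ we have
\begin{equation}\label{eq:N}
(4N)^{-N}\le\tau^{1/2}\le N^{-N}.
\end{equation}

\subsubsection{Proof of part (a)}

Let $g$ and $F$ be given by \eqref{eq:alias} and \eqref{eq:F} with $a_j=\alpha_j$. Then
\[
\widehat F(\lambda)=\frac1{2\pi}\int(\mathcal F\varphi)(u)g(\lambda-u/J^3)du+\sum_l\varphi(l/J^3)\zeta(l)e^{-\I l\lambda}.
\]
Each term of \eqref{eq:F} is the Fourier transform of an integrable function supported in $[-M-1,M+1]$. So, for large $J$, the first term above equals $F(\lambda)$ if $g$ is replaced by $F$. The functions $g$ and $F$ are bounded on $\R$ and agree within distance $\pi/6$ of each node $\lambda_i$. Hence
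\[
\max_i|\widehat F(\lambda_i)-F(\lambda_i)|\le Ce^{-cJ^{3/2}}+\sum_{|l|\le2J^3}|\zeta(l)|.
\]
The right side has expectation at most $CJ^4N^{-N}$. It is therefore at most $(2/N)^N$ with probability tending to one uniformly, and we work on this event.

Put $x_0=2^k\pi+1$. If $x_0>N/2$, the claim follows for large $C$ from $|\widetilde b-b_k|\le2M$. Otherwise let $\Pi$ be the polynomial of degree less than $N$ that interpolates $F$ at the nodes. For $|z|\le x_0$, Hermite's formula and Proposition \ref{prop:id} give
\[
|F(z)-\Pi(z)|=\left|\frac1{2\pi}\oint_{|w|=N}\frac{F(w)}{w-z}\prod_i\frac{z-\lambda_i}{w-\lambda_i}\,dw\right|\le Ce^{(M+1)N}\Big(\frac{4x_0}N\Big)^N.
\]
The Lagrange basis polynomials are bounded by $(Cx_0)^N$ on the same disc. Thus $|\widehat\Pi-F|\le\beta:=(C2^k/N)^N$ there, and Cauchy's estimate gives the same bound for the derivative at $2^k\pi$.

If $\beta\le1/\bar a$, then $|\widehat\Pi(2^k\pi)|\ge1/\bar a$, and Proposition \ref{prop:id} gives $|\widetilde b-b_k|\le\bar a(M+1)\beta$. If $\beta>1/\bar a$, then $|\widetilde b-b_k|\le2M\bar a\beta$. Enlarging $C$ completes the proof.\qed

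\subsubsection{Cancellation by other octaves}

For $j\ge2$ define
\[
A_{j,b}(x)=\sum_{q\text{ odd},\ 2^{j-1}<|q|<2^j}\frac{e^{\I\pi qb}}{(x-\pi q)^2}.
\]
By \eqref{eq:alias}, the spectrum of $\Phi_j(\cdot-b)$ at $\pi+x$, for $-\pi<x<\pi$, is $(2+2\cos x)e^{-\I bx}A_{j,b}(x)$. For complex $x$ with $|x|\le\omega_j/2$ we have
\begin{equation}\label{eq:A1}
|A_{j,b}(x)|\le C2^{-j},\qquad|\partial_bA_{j,b}(x)|\le C.
\end{equation}
If in addition $b$ is at distance at least $\frac18$ from $\Z$, then
\begin{equation}\label{eq:A2}
-\omega_j^2\sin(\pi b)A_{j,b}(x)=m_0(\omega_jb)+O\big((1+|x|)/\omega_j\big).
\end{equation}
To prove \eqref{eq:A2}, put $u_q=(x-\pi q)^{-2}$ and $\omega=\omega_j$. Summation by parts over the positive $q$ gives
\[
2\I\sin(\pi b)\sum_{q>0}e^{\I\pi qb}u_q=e^{2\I\omega b}u_{2^j-1}-e^{\I\omega b}u_{2^{j-1}+1}+\sum_{0<q<2^j-1}e^{\I\pi(q+1)b}(u_q-u_{q+2}),
\]
where $q$ is restricted as in $A_{j,b}$. The partial sums of the exponentials are bounded. The first and second differences of $u_q$ are $O(\omega^{-3})$ and $O(\omega^{-4})$. A second summation by parts therefore shows that the last sum is $O(\omega^{-3})$. The boundary terms equal $\omega^{-2}(\frac14e^{2\I\omega b}-e^{\I\omega b})+O((1+|x|)\omega^{-3})$. The negative $q$ are handled by replacing $(x,b)$ with $(-x,-b)$, and the two parts add up to \eqref{eq:A2}.

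Fix $b_*\in\{\frac12,-\frac12\}$ and put $Q_{j,b}(x)=e^{-\I(b-b_*)x}A_{j,b}(x)$. Write $|G|_\varrho=\max_{|x|\le\varrho}|G(x)|$. Call $G$ \emph{Hermitian} if $\overline{G(-\bar x)}=G(x)$; every $Q_{j,b}$ is Hermitian. If two models involve only octaves $j\ge2$ and their sums $\sum_jR_jQ_{j,b_j}$ differ by $G$, then in Lemma \ref{lem:two} we have
\begin{equation}\label{eq:kappa}
\kappa\le16n|G|_\pi^2.
\end{equation}

\begin{lemma}\label{lem:cancel}
There is a universal integer $C_0\ge4$ with the following property. Let $d\ge1$ be an integer and $\varrho\ge4d$. Let $\mathcal J$ be a set of $d$ integers, each satisfying $2^j\ge2^{C_0d}\varrho$. Let $G$ be Hermitian and analytic on a neighborhood of $\{|x|\le\varrho\}$. Then there are real numbers $R_j,b_j$ $(j\in\mathcal J)$ with
\[
|b_j-b_*|\le\tfrac38,\qquad|R_j|\le2^{C_0d}4^j|G|_\varrho,
\]
such that $\widetilde G=G+\sum_{j\in\mathcal J}R_jQ_{j,b_j}$ satisfies
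\[
|\widetilde G|_{\varrho'}\le(2^{C_0}\varrho'/\varrho)^d|G|_\varrho\qquad(0<\varrho'\le\varrho).
\]
\end{lemma}

\begin{proof}
Number the elements of $\mathcal J$ by $s=0,\dots,d-1$. For the $s$-th element $j$, choose $b_j$ within $\pi/\omega_j$ of $b_*+s/\varrho$ such that $\omega_jb_j\in\frac\pi2+2\pi\Z$. Then $|b_j-b_*|\le\frac38$ and $m_0(\omega_jb_j)=1$. Put $Y_s=-\omega_j^2\sin(\pi b_j)Q_{j,b_j}$ and $y=e^{-\I x/\varrho}$. By \eqref{eq:A2},
\[
|Y_s-y^s|_\varrho\le Ce^d\varrho/\omega_j\le Ce^d2^{-C_0d}.
\]

The disc $|y-1|\le\frac12$ is mapped into $|x|\le\varrho$ by $x=\I\varrho\log y$. For $H$ analytic on $|x|\le\varrho$, take its Taylor polynomial in $y$ at $y=1$ of degree less than $d$. Let $\mathcal TH\in\mathbb C^d$ be the coefficient vector of this polynomial in the basis $1,y,\dots,y^{d-1}$. Cauchy's estimates give $\|\mathcal TH\|_{\ell^1}\le4^d|H|_\varrho$. Moreover, $\mathcal TH=0$ exactly when $H$ has a zero of order at least $d$ at $x=0$.

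For large $C_0$, the map $u\mapsto\mathcal T(\sum_su_sY_s)$ is thus within $\frac12$ of the identity in the $\ell^1$ operator norm. So there is a unique $u\in\mathbb C^d$ for which $\widetilde G=G+\sum_su_sY_s$ has such a zero, and $\|u\|_{\ell^1}\le2\cdot4^d|G|_\varrho$. Since $G$ and the $Y_s$ are Hermitian, $\bar u$ has the same property. Hence $u$ is real.

Put $R_j=-\omega_j^2\sin(\pi b_j)u_s$. For large $C_0$ we obtain the stated bound on $R_j$, and also $|\widetilde G|_\varrho\le2^{C_0d}|G|_\varrho$. The Schwarz lemma gives the bound on smaller discs.
\end{proof}

\subsubsection{Proof of parts (b) and (c)}

Octaves that are not mentioned have zero correlation and zero lag.

(b) For $k\le3$, the two models in the proof of Theorem \ref{thm:sep}(b) belong to $\mathcal C_J(k)$. By \eqref{eq:N} they give the claim for $c\le1/32$.

Let $k\ge4$ and $b_*=\frac12$. Put $x_0=\min\{2^{k-1},N\}$ and $\eps=(c_1x_0/N)^N$, where $c_1$ is a small constant. For large $J$ we have $8\le x_0\le\omega_k/2$ and $\eps x_0\le1$. By \eqref{eq:A1}, the function $G_0=r(Q_{k,b_*+\eps}-Q_{k,b_*})$ satisfies $|G_0|_{x_0}\le C\eps$. Let $G$ be its Taylor polynomial at zero of degree less than $N$. This polynomial is Hermitian, and Cauchy's estimates give
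\[
|G_0-G|_\pi\le C(\pi c_1/N)^N,\qquad|G|_{4N}\le C(4c_1)^N.
\]
Apply Lemma \ref{lem:cancel} to $G$ with $d=N$, $\varrho=4N$ and a set $\mathcal J\subset[(C_0+2)N,(C_0+3)N]$ that does not contain $k$. We obtain
\[
|R_j|\le(Cc_1)^N\quad(j\in\mathcal J),\qquad\Big|G_0+\sum_{j\in\mathcal J}R_jQ_{j,b_j}\Big|_\pi\le(Cc_1/N)^N,
\]
where $C$ does not depend on $c_1$. For small $c_1$ these two bounds are at most $r$ and $\tau^{1/2}$ respectively, by \eqref{eq:N}.

The first model consists of octave $k$ alone, with $R_k=r$ and $b_k=b_*$. The second has $R_k=r$ and $b_k=b_*+\eps$, together with the octaves in $\mathcal J$. Both lie in $\mathcal C_J(k)$, and $\kappa\le C$ by \eqref{eq:kappa}. Lemma \ref{lem:two} gives the claim for $c\le c_1/4$.

(c) We now have to cancel octave $k$ itself, not a small change of its lag. The weight of octave $j$ in Lemma \ref{lem:cancel} is only of order $4^{-j}$, so we cancel in stages. Each stage uses twice as many octaves as the previous one and leaves a remainder small enough for the next.

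Put $s_*=\lceil\log_2J\rceil$ and
\[
\varrho_s=2^{s_*+2+(4C_0+2)(s_*-s)}\quad(0\le s\le s_*),\qquad j_*=\log_2\varrho_0.
\]
Choose $C_1$ so that $k\ge C_1\log J$ implies $k\ge3j_*$. For $0\le s<s_*$, let $\mathcal J_s$ consist of $2^s$ integers other than $k$ from the interval
\[
[\,j_*+C_02^s,\ j_*+(C_0+1)2^s\,].
\]
These intervals are disjoint.

Start from $G_0=rQ_{k,b_*}$. By \eqref{eq:A1}, $|G_0|_{\varrho_0}\le C2^{-k}$. Given $G_s$, apply Lemma \ref{lem:cancel} with $d=2^s$, $\varrho=\varrho_s$ and $\mathcal J=\mathcal J_s$, and call the resulting function $G_{s+1}$. It is Hermitian and satisfies
\[
|G_{s+1}|_{\varrho_{s+1}}\le2^{-(3C_0+2)2^s}|G_s|_{\varrho_s}.
\]
By induction, $|G_s|_{\varrho_s}\le C2^{-k}2^{-(3C_0+2)2^s}$, with $C$ independent of $s$. Hence every $j\in\mathcal J_s$ has
\[
|R_j|\le2^{C_02^s}\,4^{j_*+(C_0+1)2^s}\cdot C2^{-k}2^{-(3C_0+2)2^s}=C2^{2j_*-k}\le C2^{-j_*}.
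\]
These correlations tend to zero uniformly, and all lags satisfy $|b_j|\le\frac78$. Together with $R_k=r$ and $b_k=b_*$, they define a model in $\mathcal C_J(k)$ for large $J$. For this model $\sum_jR_jQ_{j,b_j}=G_{s_*}$, and $|G_{s_*}|_\pi\le C2^{-J}$.

Compare it with the model in which all correlations vanish. By \eqref{eq:kappa}, $\kappa\le Cn4^{-J}\to0$. Lemma \ref{lem:two} and Pinsker's inequality show that the total variation distance tends to zero. The construction works for both $b_*=\frac12$ and $b_*=-\frac12$, and Lemma \ref{lem:two} applied to these two models gives the last claim.\qed

\end{document}
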